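# Exponential ReLU neural network expression for elliptic multiscale problems on curved domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second order elliptic Dirichlet problems whose analytic coefficients oscillate periodically or quasi-periodically on finitely many scales, which need not be separated. We prove that explicit oscillatory functions approximate the solution, boundary layer included, in $H^1$ at an exponential rate which is uniform in the scales. It follows that ReLU networks of size $O(|\log\varepsilon|\,|\log\delta|^\kappa)$ attain every $H^1$ accuracy $\delta$, where $\varepsilon$ is the finest scale. The results hold on curvilinear polygons and on uniformly convex analytic domains in any dimension. For a single scale parameter they hold on every analytic domain, for almost every orientation of the microstructure.

## 1. Introduction

A deep ReLU neural network (DNN) can produce $1/\varepsilon$ oscillations with $O(|\log\varepsilon|)$ neurons. It can also approximate analytic functions at an exponential rate. One therefore expects the solution $u^\varepsilon$ of an elliptic equation with analytic coefficient $a(x,x/\varepsilon)$ to be expressible to accuracy $\delta$ at a cost which is polylogarithmic in both $\varepsilon$ and $\delta$.

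The obstacle is the boundary. The two-scale expansion violates the Dirichlet condition, and the layer which corrects this has, in general, $H^1$ norm of order $\varepsilon^{1/2}$. The structure of this layer depends on arithmetic properties of the normal vector. Along a curved boundary the normal passes through a dense set of rational directions. In this paper we resolve the layer on curved boundaries to arbitrary accuracy.

### 1.1. Previous Results

Hoang and Schwab [8, Theorem 4.3] approximate $\nabla u^\varepsilon$ by DNNs on polytopes, under finite Sobolev regularity. The size of their networks is algebraic in $1/\delta$ and linear in $|\log\varepsilon|$, and the error is $O(\delta+\varepsilon^{1/2})$. Their bounds without homogenization error, and their polylogarithmic bounds, concern one space dimension [8, Section 5.3]. For analytic data on a cube, exponential tensor approximation of the multiscale *limit* problem is shown in [10]. Passing to $u^\varepsilon$ again incurs the homogenization error.

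In the absence of a boundary, exponentially accurate descriptions of periodic problems are known, on the whole space [12] (see also [13]) and on the torus [9]. The analysis of the high order neural network method in [23] likewise excludes boundary layers. The local spectral spaces of [2] converge almost exponentially for general coefficients. Their elements solve fine scale problems, however, so they give no bound on the size of a network.

For boundary layers on uniformly convex domains, algebraic rates in $\varepsilon$ are proved in [6, 1, 20]. These works compare the domain with tangent half-spaces that have Diophantine normals. For other normals, the half-space layer may converge arbitrarily slowly [18]. Convergence rates for analytic coefficients with several scales are obtained in [16], and estimates which are uniform in quasi-periodic frequencies in [15]. We know of no earlier $\varepsilon$-uniform exponential approximation of $u^\varepsilon$ by explicit functions on a curved domain, even for a periodic coefficient on a disc.

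### 1.2. Contributions

We consider coefficients $A(x,Mx)$, where $A$ is analytic and periodic in its second argument and $M$ is a real matrix with $|M|\le1/\varepsilon$. We prove two results.

1. There are explicit spaces of dimension $O(p^\kappa)$, independent of the profile $A$ and of the source, which approximate the solution in $H^1$ with error $O(2^{-cp})$ (Theorem 5.1).
2. ReLU DNNs of size $O(|\log\varepsilon|\,|\log\delta|^\kappa)$ approximate the solution in $H^1$ with error $\delta$, and satisfy the boundary condition exactly (Theorem 5.2). No relation between $\delta$ and $\varepsilon$ is required. The order in $\varepsilon$ is optimal.

On curvilinear polygons, and on analytic domains with nonvanishing Gauss curvature, the constants are uniform over all matrices $M$. Thus neither scale separation nor a Diophantine condition is needed. On an arbitrary analytic domain the results hold for $M=\varepsilon^{-1}M_0O$ and almost every rotation $O$. Oscillating Dirichlet data, as in [6], are covered by Corollary 6.1.

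Only polylogarithmically many frequencies matter at accuracy $\delta$. We grade a cover of the boundary towards the points where one of them is normal to the boundary. On each patch, the restrictions of the plane waves to the boundary have nonlinear phases, each of which is either bounded or far from stationary. We show that sums of such waves with Gevrey amplitudes are preserved, up to exponentially small errors, by a Laplace-preconditioned iteration.

Following a function class through an iteration is a device used for DNNs in [11, 5]. Boundary decompositions adapted to the normal occur in [6, 1]. Prescribed phases on graded meshes are familiar from high frequency scattering [4].

### 1.3. Structure of this paper

Section 2 states the problem and verifies the geometric condition which we need. Section 3 collects facts on ReLU DNNs. Section 4 proves an expansion on a model box, from which Section 5 derives the main theorems. Section 6 gives consequences and limitations.

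Throughout, $\|\cdot\|$ is the $L^2$ norm, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $c,C>0$ are constants which may change from line to line.

## 2. Multiscale Model Problem on Curved Domains

Let $D\subset\mathbb R^d$, $d\ge2$, be a Lipschitz domain of diameter at most $1$, and put $\rho(x)=\operatorname{dist}(x,\partial D)$. Given $M\in\mathbb R^{m\times d}$, we seek $u\in H_0^1(D)$ with
$$-\nabla\cdot\big(A(x,Mx)\nabla u-F(x,Mx)\big)=f(x,Mx)\quad\text{in }D.\tag{2.1}$$
This includes the coefficients $a(x,x/\varepsilon_1,\dots,x/\varepsilon_n)$ with arbitrary $\varepsilon_i>0$, and quasi-periodic coefficients.

**Assumption 2.1.** The matrix field $A$, the vector field $F$ and the function $f$ are real on $\overline D\times\mathbb T^m$. They extend holomorphically to its complex $1/C_0$-neighbourhood and are bounded there by $C_0$. Moreover, $A\zeta\cdot\zeta\ge|\zeta|^2/C_0$ on $\overline D\times\mathbb T^m$ for all $\zeta\in\mathbb R^d$.

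The frequencies of the problem are $\omega_k=M^\top k$, $k\in\mathbb Z^m$. In Cartesian coordinates $x=(z,x_d)$ we write $\omega_k=(\omega_k',\omega_{k,d})$. The next condition says that, away from a few points, the normal turns on each patch by less than its angle with any relevant frequency.

**Definition 2.2.** The pair $(D,M)$ is *$\beta$-admissible* if for every integer $K\ge2$ there is a nonempty set $\Sigma\subset\partial D$ of at most $K^\beta$ points with the following property. Let $x_0\in\partial D\setminus\Sigma$ and $R=K^{-\beta}\operatorname{dist}(x_0,\Sigma)$. In suitable Cartesian coordinates centred at $x_0$, the domain is given inside $(-R,R)^d$ by $x_d>h(z)$. Here $h(0)=0$, $\nabla h(0)=0$, and $h$ is holomorphic on the polydisc $|z|_\infty<R$, where it satisfies
$$|\nabla h(z)|\le1,\qquad|\omega_{k,d}|\,|\nabla h(z)|\le|\omega_k'|\quad\text{for }|k|_\infty\le K.\tag{2.2}$$

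**Proposition 2.3.** *The pair $(D,M)$ is $\beta$-admissible in each of the following cases.*

*(a) $d=2$, the boundary is a finite union of regular arcs which are analytic up to their endpoints, and $M$ is arbitrary. Here $\beta=\beta(D,m)$.*

*(b) The boundary is analytic with nowhere vanishing Gauss curvature, and $M$ is arbitrary. Here $\beta=\beta(D,m)$.*

*(c) The boundary is analytic, $M_0$ is fixed, and $M=\varepsilon^{-1}M_0O$ with $O$ outside a null set of $SO(d)$. Here $\beta=\beta(D,M_0,O)$, and neither $\beta$ nor the null set depends on $\varepsilon$.*

*Proof.* Since $K\ge2$, constant factors can be absorbed by increasing $\beta$. Call a boundary point *resonant* for $\omega\ne0$ if its normal is parallel to $\omega$. In graph coordinates this means $\omega'+\omega_d\nabla h(z)=0$.

Suppose that the singular values of $D^2h(0)$ are at least $\mu>0$, and that
$$|D^2h(z)-D^2h(0)|\le\mu/2\quad\text{for complex }|z|\le R_0.\tag{2.3}$$
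By the contraction principle, $\nabla h$ is injective on the real ball of radius $R_0$, and its image contains the ball of radius $\mu R_0/2$. If no point over the first ball is resonant for $\omega$, it follows that $|\omega'|\ge|\omega_d|\mu R_0/2$. Since $|\nabla h(z)|\le2|D^2h(0)||z|$, we obtain
$$|\omega_d|\,|\nabla h(z)|\le|\omega'|\quad\text{for }|z|\le\frac{\mu R_0}{4|D^2h(0)|}.\tag{2.4}$$

(a) Let $\Sigma_0$ be the finite set of endpoints of arcs and of zeros of the curvature on the non-straight arcs. Form $\Sigma$ by adding the points of these arcs which are resonant for some $\omega_k\ne0$, $|k|_\infty\le K$. Between consecutive points of $\Sigma_0$ on such an arc, the tangent angle is bounded and strictly monotone. Hence $\#\Sigma\le CK^m$.

As $D$ is Lipschitz, graph coordinates with $|h'|\le1$ exist up to the radius $c\operatorname{dist}(x_0,\Sigma_0)$. On a straight arc $h=0$, and (2.2) is trivial. On any other arc the curvature $\varkappa$ is analytic with zeros of finite order. Its relative variation on a complex disc of radius $R_0\le c\operatorname{dist}(x_0,\Sigma_0)$ is therefore at most $CR_0/\operatorname{dist}(x_0,\Sigma_0)$. Since $h''=\varkappa(1+h'^2)^{3/2}$, (2.3) holds with $\mu=|h''(0)|$ and $R_0=c\operatorname{dist}(x_0,\Sigma)$. Now apply (2.4).

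(b), (c) In these cases $h$ is holomorphic and bounded on a polydisc of fixed radius. For small $\mu$, let $E_\mu$ be the set of boundary points at which some principal curvature has modulus at most $\mu$. Let $\mathcal N_\mu\subset S^{d-1}$ be the $\mu^2$-neighbourhood of the inner and outer normals at these points. Suppose that
$$\omega_k/|\omega_k|\notin\mathcal N_\mu\quad\text{whenever }|k|_\infty\le K,\ \omega_k\ne0.\tag{2.5}$$
Let $\Sigma$ consist of the resonant points of these frequencies and one arbitrary boundary point. The resonant points lie outside $E_\mu$, where (2.3) holds with $R_0=c\mu$. Those of any one frequency are thus $c\mu$-separated, and $\#\Sigma\le CK^m\mu^{1-d}$.

For $x_0\notin E_\mu$, use (2.4) with $R_0=c\min\{\mu,\operatorname{dist}(x_0,\Sigma)\}$. For $x_0\in E_\mu$, (2.5) gives $|\omega_k'|\ge c\mu^2|\omega_k|$, while $|\nabla h(z)|\le C|z|$. In both cases (2.2) holds for $|z|\le c\mu^2\operatorname{dist}(x_0,\Sigma)$.

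In case (b), $E_\mu$ is empty for some fixed $\mu$, and we are done. In case (c), cover $E_\mu$ by $C\mu^{1-d}$ boundary patches of radius $\mu$ centred in $E_\mu$. The Gauss map sends each patch into the $C\mu^2$-neighbourhood of a $(d-2)$-dimensional disc of radius $C\mu$. So $\mathcal N_\mu$ has measure at most $C\mu$. Take $\mu=K^{-m-2}$. Then (2.5), which does not involve $\varepsilon$, fails on a set of rotations of measure at most $CK^{-2}$. By the Borel–Cantelli lemma, for almost every $O$ it holds for all $K\ge K_0(O)$. For smaller $K$ we use the set $\Sigma$ belonging to $K_0$ and increase $\beta$. □

We also need to know that the energy does not concentrate at the boundary.

**Lemma 2.4.** *There are $\alpha,C>0$, depending only on $D$ and $C_0$, such that*
$$\|\rho^{-\alpha}\nabla u\|+\|\rho^{-1-\alpha}u\|\le C.$$

*Proof.* For $s>0$ and $\alpha\le1/4$, put $b=(\rho+s)^{-\alpha}$, $v=bu$ and $e=v\nabla b/b$. Then $\|b\|\le C$ and $b\nabla u=\nabla v-e$. Hardy's inequality $\|v/\rho\|\le C\|\nabla v\|$ gives $\|e\|\le C\alpha\|\nabla v\|$. Testing (2.1) with $b^2u$ yields
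$$\int_DA(\nabla v-e)\cdot(\nabla v+e)=\int_Dbfv+bF\cdot(\nabla v+e).$$
For small $\alpha$ this implies $\|\nabla v\|\le C$. Apply Hardy's inequality again and let $s\to0$. □

## 3. Deep ReLU neural networks

A ReLU DNN is an alternating composition of affine maps and the componentwise activation $t\mapsto t_+=\max\{t,0\}$. Its *size* is the number of its nonzero weights and biases. Maxima, minima and absolute values are represented exactly. A network assembled from $J$ networks of size at most $S$, by compositions and linear combinations, has size at most $CJ^CS$.

The following constructions are known [22, 19, 17, 7]. We recall them in the form which we use.

**Lemma 3.1.** *For $R\ge1$ and $0<\eta\le1/2$ there is a DNN $\widetilde\times$ of size $O(\log(R/\eta))$ such that $\widetilde\times(a,b)-ab$ is bounded by $\eta$ and is $\eta$-Lipschitz on $[-R,R]^2$. Moreover, $\widetilde\times(0,b)=0$ for every $b\in\mathbb R$.*

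*Proof.* The piecewise linear interpolant $q$ of $t^2$ on $[0,1]$ with mesh width $2^{-j}$ is realized by a DNN of size $O(j)$ [22]. Its $W^{1,\infty}$ error is $O(2^{-j})$. Take $\widetilde\times(a,b)=R^2\big(q(|a+b|/2R)-q(|a-b|/2R)\big)$. □

**Lemma 3.2.** *Let $R\ge1$ and $0<\eta\le1/2$. The following functions are approximated by DNNs with $W^{1,\infty}$ error $\eta$:*

*(i) a polynomial of degree at most $n\ge1$ on $[-1,1]^d$ with coefficients bounded by $R$, at size $Cn^{d+2}\log(R/\eta)$;*

*(ii) the cosine on $[-R,R]$, at size $C(\log R+|\log\eta|^4)$.*

*Proof.* For (i), form each monomial by at most $n$ approximate products of accuracy $C^{-n}\eta/R$. For (ii), the map $t\mapsto\operatorname{dist}(t,2\pi\mathbb Z)$ is realized on $[-R,R]$ by composing $O(1+\log R)$ hat functions. Compose it with the network from (i) for a Taylor polynomial of the cosine on $[0,\pi]$. □

## 4. Expansions with nonlinear phases on a model box

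Fix $n\ge1$. We use variables $(z,t)\in\mathbb R^n\times\mathbb R$ and the sets
$$Q_s=(-s,s)^n\times(0,s),\qquad\mathcal P=\{z\in\mathbb C^n:|z|_\infty<3\},\qquad Z=\mathbb T^n\times(0,1)\supset Q_1.$$
Functions may be complex valued. Let $N$ be a sufficiently large integer and $K=N^2$.

Let $\varphi_k$, $k\in\mathbb Z^m$, be holomorphic on $\mathcal P$ and real for real $z$, with $\varphi_k(0)=0$ and $\varphi_{k+l}=\varphi_k+\varphi_l$. Put $\xi_k=\nabla\varphi_k(0)$. We assume for $|k|_\infty\le K$ that
$$\sup_{\mathcal P}|\nabla\varphi_k-\xi_k|\le|\xi_k|/N,\tag{4.1}$$
$$|\xi_k|\le1\quad\text{or}\quad|\xi_k|\ge N^7.\tag{4.2}$$
There is no upper bound on $|\xi_k|$, so the nonlinear part of a phase can be arbitrarily large. The constants in this section do not depend on $N$ or on the phases.

### 4.1. Amplitudes

Let $\Gamma$ be the Fourier multiplier in $z\in\mathbb T^n$ with symbol $\exp(|\nu|^{1/2}/N)$, $\nu\in\mathbb Z^n$. For a function $b$ on $Z$ put
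$$[b]=\sum_\nu e^{|\nu|^{1/2}/N}\sup_t|\hat b(\nu,t)|.$$
Then $\|\Gamma b\|\le C[b]$. Since $|\nu|^{1/2}$ is subadditive, Young's inequality gives
$$\|\Gamma^{\pm1}b\,\Gamma^{\mp1}\|_{L^2\to L^2}\le[b].\tag{4.3}$$

Suppose that $|\partial_z^\gamma b|\le b_0(CL)^{|\gamma|}(|\gamma|!)^2$ for all multi-indices $\gamma$, where $1\le L\le N$. Integration by parts gives $|\hat b(\nu,t)|\le Cb_0\exp(-c(|\nu|/L)^{1/2})$. For large $N$, therefore,
$$[b]\le CL^nb_0.\tag{4.4}$$

All cutoffs in this section are real and of Gevrey class $2$. Fix such a cutoff $\chi_0(z)$, equal to $1$ on $[-1,1]^n$ and supported in $(-2,2)^n$. If $b$ is holomorphic in $z\in\mathcal P$ and bounded by $b_0$, Cauchy's estimates and (4.4) give
$$[\chi_0b]+[\nabla_z(\chi_0b)]\le Cb_0.\tag{4.5}$$

For $V\in H_0^1(Z)$ we put
$$\|V\|_{(k)}=|\xi_k|\,\|\Gamma V\|+\|\Gamma\nabla V\|.$$
Note that $\|\Gamma V\|\le\|\Gamma\partial_tV\|$. Finally, let $\Pi$ be the orthogonal projection of $L^2(Z)^{n+1}$ onto $\nabla H^1_0(Z)$. It commutes with $\Gamma$.

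### 4.2. One phase

**Lemma 4.1.** *Let $|k|_\infty\le K$, and let $G$ be a vector field on $Z$ with $\|\Gamma G\|<\infty$. There are $k'\in\{0,k\}$, $V\in H_0^1(Z)$ and $E\in L^2(Z)^{n+1}$ such that*
$$\nabla\cdot\big(e^{i\varphi_k}G-\nabla(e^{i\varphi_{k'}}V)-E\big)=0\quad\text{in }Q_1,$$
$$\|V\|_{(k')}\le C\|\Gamma G\|,\qquad\|E\|\le2^{-N^2}\|\Gamma G\|.$$

*Proof.* If $|\xi_k|\le1$, then $e^{i\varphi_k}$ is bounded on $\mathcal P$. Take $k'=0$, $E=0$ and $\nabla V=\Pi(\chi_0e^{i\varphi_k}G)$, and use (4.3) and (4.5).

Let $|\xi_k|\ge N^7$. We take $k'=k$. Choose $\xi\in\mathbb Z^n$ nearest to $\xi_k$, and put
$$\lambda=|\xi|,\qquad\psi=\chi_0\,(\varphi_k-\xi\cdot z),\qquad\varphi=\xi\cdot z+\psi.$$
Then $e^{i\varphi}$ is a smooth unimodular function on $\mathbb T^n$ which equals $e^{i\varphi_k}$ on $Q_1$. By (4.1) and (4.5), $[\nabla\psi]\le C\lambda/N$. We have $\nabla(e^{i\varphi}V)=e^{i\varphi}\mathcal DV$, where
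$$\mathcal D=\mathcal D_0+\mathcal D_1,\qquad\mathcal D_0V=(\nabla_zV+i\xi V,\partial_tV),\qquad\mathcal D_1V=(iV\nabla\psi,0).$$

Let $X\subset H_0^1(Z)$ consist of the functions with Fourier modes $|\nu|\le\lambda/2$ only. For these modes $|\nu+\xi|\ge\lambda/2\ge|\nu|$. Hence, for $W\in X$,
$$\lambda\|W\|+\|\nabla W\|\le3\|\mathcal D_0W\|,\qquad\|\Gamma^{\pm1}\mathcal D_1\Gamma^{\mp1}W\|\le\frac CN\|\mathcal D_0W\|.$$
We seek $V\in X$ such that
$$\langle G-\mathcal DV,\mathcal DW\rangle=0\quad\text{for all }W\in X.\tag{4.6}$$
With $V=\Gamma^{-1}V_1$ and $W=\Gamma W_1$, this reads
$$\big\langle\Gamma G-(\mathcal D_0+\Gamma\mathcal D_1\Gamma^{-1})V_1,\ (\mathcal D_0+\Gamma^{-1}\mathcal D_1\Gamma)W_1\big\rangle=0.$$
The form in $(V_1,W_1)$ differs by $O(1/N)$ from the inner product $\langle\mathcal D_0V_1,\mathcal D_0W_1\rangle$ of $X$. The Lax–Milgram lemma gives a solution with $\|\mathcal D_0V_1\|\le C\|\Gamma G\|$. This proves the bound on $V$. It also shows that $H=G-\mathcal DV$ satisfies $\|\Gamma H\|\le C\|\Gamma G\|$.

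Put $E=\Pi(e^{i\varphi}H)$, so that the asserted equation holds. To estimate $E$, let $w\in H_0^1(Z)$ and $W=e^{-i\varphi}w$. The phase does not depend on $t$, so
$$\|W\|\le\|\partial_tW\|\le\|\nabla w\|.$$
Let $W'$ be the part of $W$ with modes $|\nu|>\lambda/2$. By (4.6) and (4.3),
$$|\langle e^{i\varphi}H,\nabla w\rangle|=|\langle\Gamma H,\Gamma^{-1}\mathcal DW'\rangle|\le C\|\Gamma G\|\,\|\nabla w\|\sup_{s\ge\lambda/2}s\,e^{-\sqrt s/N}.$$
Since $\lambda\ge N^7/2$, the supremum is at most $\exp(-cN^{5/2})$. □

### 4.3. The local expansion

Consider data of the form
$$\mathcal A=\sum_{|l|_\infty\le N}e^{i\varphi_l(z)}\mathcal A_l(z,t),\qquad\mathcal F=\sum_{|l|_\infty\le N}e^{i\varphi_l(z)}\mathcal F_l(z,t).\tag{4.7}$$
We assume that $\mathcal A_l$ and $\mathcal F_l$ are continuous on $\mathcal P\times[0,1]$, holomorphic in $z$, and bounded by $C_1\ge2$. On $Q_1$, let $\mathcal A$ be real, with $|\mathcal A|\le C_1$ and $\mathcal A\zeta\cdot\zeta\ge|\zeta|^2/C_1$ for real $\zeta$. Nothing is assumed about derivatives in $t$.

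**Proposition 4.2.** *Let $w\in H^1(Q_1)$ vanish at $t=0$ and satisfy*
$$\nabla\cdot(\mathcal A\nabla w-\mathcal F-\mathcal E)=0\quad\text{in }Q_1,$$
*where $\mathcal E\in L^2(Q_1)^{n+1}$. Put $B=1+\|\nabla w\|+\|\mathcal E\|$. Then there are $V_{k\nu}\in H^1(0,1)$ such that*
$$\Big\|w-\sum_{|k|_\infty\le K,\ |\nu|\le N^6}e^{i(\varphi_k(z)+\nu\cdot z)}V_{k\nu}(t)\Big\|_{H^1(Q_{1/2})}\le C\|\mathcal E\|+2^{-cN}B,$$
$$(1+|\xi_k|)\|V_{k\nu}\|+\|V_{k\nu}'\|\le2^{N^2}B.$$

*Proof.* Put $\mu=C_1^{-3}$ and $\mathcal B=I-\mu\mathcal A$. Then $|\mathcal B|\le q:=(1-C_1^{-4})^{1/2}<1$, and
$$\Delta w=\nabla\cdot(\mathcal B\nabla w+\mu\mathcal F+\mu\mathcal E).\tag{4.8}$$
For $0\le j\le N$ let $Q^j=Q_{1-j/(2N)}$. Starting from $v_0=0$, we construct functions
$$v_j=\sum_{|k|_\infty\le jN}e^{i\varphi_k}V_k^j,\qquad V_k^j\in H_0^1(Z).$$
We track the quantities
$$b_j=\sum_k\|V_k^j\|_{(k)},\qquad r_j=\|\nabla(w-v_j)\|_{L^2(Q^j)}\le B+Cb_j.$$

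Let $v_j$ be given, with $j<N$. Multiply $\mathcal A_l$, $\mathcal F_l$ and $\nabla\varphi_k$ by $\chi_0$. Additivity of the phases, (4.3) and (4.5) show that on $Q_1$
$$\mathcal B\nabla v_j+\mu\mathcal F=\sum_{|k|_\infty\le(j+1)N}e^{i\varphi_k}G_k,\qquad\sum_k\|\Gamma G_k\|\le N^C(1+b_j).$$
Apply Lemma 4.1 to each term and add the results. This gives a function $v'$, of the form required for $v_{j+1}$, and a field $E'$ such that
$$\nabla\cdot(\mathcal B\nabla v_j+\mu\mathcal F)=\Delta v'+\nabla\cdot E'.$$
The amplitude norms of $v'$ sum to at most $N^C(1+b_j)$, and $\|E'\|\le2^{-N^2}N^C(1+b_j)$.

Define $e\in H_0^1(Z)$ by
$$\nabla e=\Pi\Big(\mathbf 1_{Q^j}\big(\mathcal B\nabla(w-v_j)+\mu\mathcal E+E'\big)\Big).$$
By (4.8), the function $g=w-v'-e$ is harmonic in $Q^j$. It vanishes at $t=0$, and $\|g\|_{H^1(Q^j)}\le N^C(B+b_j)$.

Extend $g$ to negative $t$ by odd reflection. At distance $1/(4N)$ or more from the boundary of the doubled box, the interior estimates for harmonic functions give
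$$|\partial^\gamma g|\le N^C(CN)^{|\gamma|}|\gamma|!\,\|g\|_{L^2(Q^j)}.$$
Choose a cutoff $\chi$ supported in that region, equal to $1$ on $Q^{j+1}$, with $|\partial^\gamma\chi|\le(CN)^{|\gamma|}(|\gamma|!)^2$. Then $\chi g\in H_0^1(Z)$, and (4.4) yields $\|\chi g\|_{(0)}\le N^C(B+b_j)$.

Set $v_{j+1}=v'+\chi g$. On $Q^{j+1}$ we have $w-v_{j+1}=e$. Therefore
$$b_{j+1}\le N^C(B+b_j),\qquad r_{j+1}\le qr_j+\|\mathcal E\|+2^{-N^2}N^C(1+b_j).$$
It follows that $b_j\le N^{CN}B$ for all $j\le N$, and that
$$r_N\le q^NB+C\|\mathcal E\|+2^{-N^2}N^{CN}B.$$
Since $w-v_N$ vanishes at $t=0$, this also bounds its $L^2$ norm on $Q^N=Q_{1/2}$.

Let $V_{k\nu}$ be the Fourier coefficients of $V_k^N$. Discarding the modes $|\nu|>N^6$ changes $v_N$ by at most $Ce^{-N^2}b_N$ in $H^1(Q_1)$. Both assertions follow for large $N$. □

### 4.4. A gap in the frequencies

Condition (4.2) can always be arranged by shrinking the box by a polynomial factor.

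**Lemma 4.3.** *There is $\kappa_0=\kappa_0(m)$ with the following property. For every linear map $T:\mathbb R^m\to\mathbb R^n$ and every $r_0>0$, there is $r\in[N^{-\kappa_0}r_0,r_0]$ such that $r|Tk|\notin(1,N^7)$ for all $k\in\mathbb Z^m$ with $|k|_\infty\le K$.*

*Proof.* Consider only integer vectors with $|k|_\infty\le K$. Let $W(s)$ be the real span of those with $|Tk|\le s$, and choose a basis of $W(s)$ among them. By Cramer's rule, every $k\in W(s)$ has coordinates of modulus at most $m!K^m$ in this basis. Hence $|Tk|\le Hs$, where $H=m\,m!K^m$.

Put $s_j=(HN^7)^j/r_0$. The spaces $W(s_j)$ are nested, so $W(s_j)=W(s_{j+1})$ for some $0\le j\le m$. Then no $|Tk|$ lies in $(Hs_j,s_{j+1}]$. Take $r=1/(Hs_j)$. □

## 5. DNN expression rates for multiscale elliptic equations

In this section Assumption 2.1 holds and $(D,M)$ is $\beta$-admissible. The constants $c,C$ depend only on $D,m,\beta,C_0$. The exponent $\kappa$ depends only on $d,m,\beta$.

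**Theorem 5.1.** *For every $p\in\mathbb N$ there is a space $V_p\subset H_0^1(D)$, constructed from $D$, $M$, $\beta$ and $p$ alone, such that the solution of (2.1) satisfies*
$$\dim V_p\le Cp^\kappa,\qquad\inf_{v\in V_p}\|u-v\|_{H^1(D)}\le C2^{-cp}.$$
*The space is spanned by functions $\pi\cos\Theta$ and $\pi\sin\Theta$, where $\pi$ is piecewise affine and $\Theta$ is a polynomial.*

**Theorem 5.2.** *Let $0<\varepsilon,\delta\le1/2$ and $|M|\le1/\varepsilon$. There is a ReLU DNN $\widetilde u$ with compact support in $D$ such that*
$$\|u-\widetilde u\|_{H^1(D)}\le\delta,\qquad\operatorname{size}(\widetilde u)\le C\,|\log\varepsilon|\,|\log\delta|^\kappa.$$

### 5.1. Parameters and truncation

It suffices to consider large $p$. Put
$$N=p^2,\qquad K=N^2,\qquad\tau=2^{-p},\qquad\theta=N^{-\kappa_0-2\beta-2}.$$
Let $\Sigma$ be the set from Definition 2.2, and put $s(x)=\operatorname{dist}(x,\Sigma)$.

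We call a quantity *negligible* if it is at most $2^{-cN}$ for large $p$. This property survives multiplication by $2^{Cp}$. All boxes below have sides of length at least $N^{-C}\tau$, so rescaling them costs only such factors. In all counts of the form $N^C$, the exponent depends only on $d,m,\beta$.

Let $u^\sharp=\min\{1,(2^N\rho-1)_+\}\,u$. This function vanishes where $\rho\le2^{-N}$. By Lemma 2.4, $\|u-u^\sharp\|_{H^1}$ is negligible.

Truncate the Fourier series of $A,F,f$ in the periodic variable to $|l|_\infty\le N$. Denote the results, evaluated at $(x,Mx)$, by $A_N,F_N,f_N$. By analyticity the uniform errors are negligible, and in particular $A_N$ is uniformly elliptic. Hence
$$-\nabla\cdot(A_N\nabla u^\sharp-F_N-E)=f_N\quad\text{in }D,\tag{5.1}$$
with $\|E\|$ negligible. Indeed, take $E=A_N\nabla u^\sharp-A\nabla u+F-F_N-G$, where $\nabla\cdot G=f-f_N$ is solved by integrating the zero extension in $x_1$.

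### 5.2. Interior and boundary expansions

From now on, sums over $k$ and $\nu$ run over $|k|_\infty\le K$ and $|\nu|\le N^6$.

**Lemma 5.3.** *For every $\rho_0\in[\tau/4,1]$ there is $r\in[\theta\rho_0,\rho_0/N]$ with the following property. Consider a cube of side $r$, of any orientation, whose centre $x_0\in D$ satisfies $\rho(x_0)\ge\rho_0$. In coordinates along its axes, $u$ agrees on the cube, up to a negligible $H^1$ error, with*
$$\sum_{k,\nu}c_{k\nu}e^{i(\omega_k+\nu/r)\cdot x},\qquad|c_{k\nu}|(1+|\omega_k|)\le2^{2N^2}.$$

*Proof.* Choose $r$ by Lemma 4.3 with $T=M^\top$ and $r_0=\rho_0/N$. Take $n=d$ and $\varphi_k(z)=r\omega_k\cdot z$, so that (4.1) and (4.2) hold. Introduce an auxiliary variable $t$, and put $w(z,t)=t\,u^\sharp(x_0+rz)/r$. By (5.1), Proposition 4.2 applies with
$$\mathcal A=\operatorname{diag}(A_N,1),\qquad\mathcal F=(tF_N,-rt^2f_N/2),\qquad\mathcal E=(tE,0),$$
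all evaluated at $x_0+rz$. Here $B\le2^{Cp}$ and $\|\mathcal E\|$ is negligible. Integrate the resulting expansion over $0<t<1/2$ and multiply by $8r$. □

Now let $x_0\in\partial D$ with $s(x_0)\ge\tau$. Take the coordinates, the radius $R$ and the function $h$ from Definition 2.2. Apply Lemma 4.3 to $k\mapsto\omega_k'$ with $r_0=R/(6N)$. This gives a radius
$$r=r(x_0)\in[\theta s(x_0),R/(6N)].$$

Let $h_N$ be $2^{-N-1}$ plus the Taylor polynomial of $h$ of degree $N$. Put $S=\sup_{|z|_\infty<R}|\nabla h|$. The homogeneous part of $\nabla h$ of degree $j\ge1$ is bounded by $S(|z|_\infty/R)^j$, and the part of degree $0$ vanishes. For $|z|_\infty\le3r$ it follows that
$$|\nabla h_N|\le S/N,\qquad\text{and}\qquad h\le h_N\le h+2^{-N}\ \text{ if }z\text{ is real}.\tag{5.2}$$
We use the flattened coordinates $(z,t)$ with $t=x_d-h_N(z)$. They change $H^1$ norms by bounded factors.

**Lemma 5.4.** *Let $\tau/2\le t_0\le r/8$ and $\ell=\theta^2t_0$. Put*
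$$\mathcal J=\{j\in\mathbb Z:\ |\pi j-\ell\omega_{k,d}|\le N^7\text{ for some }|k|_\infty\le K\}.$$
*On the set $\{|z|_\infty<r/2,\ |t-t_0|<\ell/2\}$, the solution $u$ agrees, up to a negligible $H^1$ error, with*
$$\sum_{k,\nu}\sum_{j\in\mathcal J}c_{k\nu j}\exp\Big(i\Big(\omega_k'\cdot z+\omega_{k,d}h_N(z)+\frac{\nu\cdot z}r+\frac{\pi jt}\ell\Big)\Big),\tag{5.3}$$
*where $|c_{k\nu j}|(1+|\omega_k'|+|j|)\le2^{2N^2}$.*

*Proof. Step 1: tangential variables.* Take $n=d-1$ and define
$$X(z,t)=(rz,h_N(rz)+rt),\qquad\varphi_k(z)=r\omega_k'\cdot z+\omega_{k,d}\big(h_N(rz)-h_N(0)\big).$$
Then $\xi_k=r\omega_k'$. Condition (4.1) follows from (2.2) and (5.2), and (4.2) from the choice of $r$. By (5.2), $X(Q_1)\subset D$, and $w=u^\sharp\circ X/r$ vanishes at $t=0$.

The matrix $J=r^{-1}DX$ has determinant $1$. It is holomorphic and bounded on $\mathcal P$, as is its inverse. Equation (5.1) becomes the equation of Proposition 4.2 with
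$$\mathcal A=J^{-1}A_NJ^{-\top},\qquad\mathcal F=J^{-1}F_N-\Big(0,\ r\int_0^tf_N\Big),\qquad\mathcal E=J^{-1}E,$$
where the data are composed with $X$. Up to a unimodular constant,
$$e^{i\omega_l\cdot X}=e^{i\varphi_l(z)}e^{ir\omega_{l,d}t}.$$
The second factor is bounded and independent of $z$, so the data have the form (4.7).

Apply the proposition and undo the scaling by $r$. On $\{|z|_\infty<r/2,\ 0<t<r/2\}$ we obtain a negligible $H^1$ error for
$$v=\sum_{k,\nu}e^{i(\omega_k'\cdot z+\omega_{k,d}h_N(z)+\nu\cdot z/r)}U_{k\nu}(t),$$
where
$$(1+|\omega_k'|)\|U_{k\nu}\|+\|U_{k\nu}'\|\le2^{N^2+Cp}.\tag{5.4}$$

*Step 2: the normal variable.* Let $I=(t_0-\ell,t_0+\ell)$. Let $\chi(t)$ be a rescaled fixed Gevrey cutoff of class $2$, supported in $I$ and equal to $1$ on its middle half. Let $P$ be the Fourier projection on $I$ onto the functions $e^{i\pi jt/\ell}$, $j\in\mathcal J$. It acts on $t$ only. For any box $Q$ in the $z$-variables, $P$ and $1-P$ are contractions in $H^1(Q\times I)$ on functions which are periodic in $t$.

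We claim that $(1-P)(\chi u)$ is negligible in $H^1((-r/2,r/2)^{d-1}\times I)$. Tile the first factor by at most $2^{Cp}$ cubes $Q$ with side between $\ell$ and $2\ell$. Points over these cubes with $t=t_0$ satisfy $\rho\ge t_0/2$. Use Lemma 5.3 with $\rho_0=t_0/2$, and call its side length $r'$. Since $\ell\le2\theta r'$, each set $Q\times I$ corresponds to a subset of one cube of that lemma, with axes parallel to the present ones.

On $Q\times I$, therefore, $u$ is up to a negligible error a sum of $N^C$ terms $c_{k\nu}e^{i\Psi(z)}e^{i\zeta t}$, where $\Psi$ and $\zeta$ are real and
$$\ell\,|\zeta-\omega_{k,d}|\le N^6,\qquad|c_{k\nu}|(1+|\nabla\Psi|+|\zeta|)\le2^{3N^2}.$$
The $j$th Fourier coefficient of $\chi e^{i\zeta t}$ is at most $C\exp(-c|\pi j-\ell\zeta|^{1/2})$. For $j\notin\mathcal J$ we have $|\pi j-\ell\zeta|\ge N^7/2$. Thus $(1-P)\chi$ maps each term to a function of $H^1$ norm at most $e^{-N^3}$. Summing over the terms and the cubes proves the claim.

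It follows that
$$\chi u-P(\chi v)=(1-P)(\chi u)+P(\chi(u-v))$$
is negligible. The function $P(\chi v)$ has the form (5.3). Its coefficients are the Fourier coefficients of $\chi U_{k\nu}$, so (5.4) gives the stated bound. □

### 5.3. Covering the domain

We call the sets in Lemmas 5.3 and 5.4 *elements*. In suitable Cartesian coordinates each has the form
$$e=\{|z|_\infty<a,\ |x_d-g(z)|<b\}\subset D,\qquad N^{-C}\tau\le b\le a\le1.$$
Here $g=0$ or $g=h_N+t_0$. In particular $|\nabla g|\le1$, and by Cauchy's estimates the polynomial $g(a\,\cdot)$ has bounded coefficients. The *core* of $e$ is the set $\{|z|_\infty\le a/4,\ |x_d-g(z)|\le b/4\}$.

Taking real parts in the two lemmas, we find on every element an approximation of $u$, with negligible $H^1$ error, of the form
$$v_e=\sum_\Theta c_\Theta\cos(\Theta+\gamma_\Theta),\qquad|c_\Theta|\big(1+\|\nabla\Theta\|_{L^\infty(e)}\big)\le2^{3N^2}.\tag{5.5}$$
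Here $c_\Theta\in\mathbb R$, $\gamma_\Theta\in[0,2\pi]$, and the sum has at most $N^C$ terms. Each phase $\Theta$ is an affine function plus a multiple of $g(z)$. If $|M|\le1/\varepsilon$, the coefficients in this representation are at most $2^{Cp}/\varepsilon$. The elements and the phases do not depend on $A$, $F$ or $f$.

**Lemma 5.5.** *The set $D_\tau=\{x\in D:\rho(x)\ge\tau\}$ is covered by the cores of at most $N^C$ elements.*

*Proof.* Every set $Y\subset\{x\in\overline D:s(x)\ge\tau\}$ contains a *net* of at most $N^C$ points, such that each $x\in Y$ satisfies $|x-x_0|\le\theta^4s(x_0)$ for some net point $x_0$. To see this, split $Y$ into $O(p)$ classes $\sigma\le s<2\sigma$. Each class lies in $\#\Sigma$ balls of radius $2\sigma$. A maximal $\theta^4\sigma$-separated subset of it therefore has at most $C\theta^{-4d}\#\Sigma$ points.

First consider the points of $D_\tau$ with $\rho\ge\theta^2s$, and take a net of this set. At a net point $x_0$, Lemma 5.3 with $\rho_0=\rho(x_0)$ gives a cube of side at least $\theta^3s(x_0)$. The cores of these cubes cover the set.

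Next take a net of $\{x\in\partial D:s(x)\ge\tau\}$. Let $x\in D_\tau$ with $\rho(x)<\theta^2s(x)$, and let $\bar x$ be a nearest boundary point. Then $s(\bar x)\ge s(x)/2\ge\tau$. A net point $x_0$ associated with $\bar x$ satisfies
$$|x-x_0|\le5\theta^2s(x_0)\le5\theta\,r(x_0).$$
In the flattened coordinates at $x_0$, the point $x$ therefore has $|z|_\infty\le r/8$. By (5.2), it also has $\tau/2\le\rho(x)-2^{-N}\le t\le r/8$. Finally, $[\tau/2,r/8]$ is covered by $O(p\theta^{-2})$ intervals $|t-t_0|\le\theta^2t_0/8$ with $t_0\in[\tau/2,r/8]$. The corresponding elements of Lemma 5.4, taken at all net points, complete the cover. □

### 5.4. Proofs of the theorems

*Proof of Theorem 5.1.* We use the partition of unity method [14]. Let $e_1,e_2,\dots$ be the elements from Lemma 5.5. For each $e_j$, Lemma 3.2 gives a DNN $\widetilde g$ of size $N^C$ which approximates $g$ on $|z|_\infty\le a$ with $W^{1,\infty}$ error $b/12$. Put
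$$\chi_j=\min\Big\{1,\Big(2-3\max\Big\{\frac{|z|_\infty}a,\frac{|x_d-\widetilde g(z)|}b\Big\}\Big)_+\Big\}.$$
This function equals $1$ on the core of $e_j$ and has compact support in $e_j$. Define
$$\pi_j=\min\{1,\chi_1+\dots+\chi_j\}-\min\{1,\chi_1+\dots+\chi_{j-1}\},\qquad\pi_*=\sum_j\pi_j.$$
These functions are ReLU DNNs of size $N^C$, with gradients bounded by $N^C/\tau$. Moreover, $0\le\pi_j\le\chi_j$, $0\le\pi_*\le1$, and $\pi_*=1$ on $D_\tau$.

Let $V_p$ be spanned by the functions $\pi_j\cos\Theta$ and $\pi_j\sin\Theta$, where $\Theta$ runs over the phases of $e_j$. Then $\dim V_p\le N^C$. The function $v=\sum_j\pi_jv_{e_j}$ belongs to $V_p$, and
$$u-v=(1-\pi_*)u+\sum_j\pi_j(u-v_{e_j}).$$
The sum is negligible in $H^1(D)$. The first term vanishes on $D_\tau$, so Lemma 2.4 bounds its $H^1$ norm by
$$\|\nabla u\|_{L^2(\{\rho<\tau\})}+N^C\tau^{-1}\|u\|_{L^2(\{\rho<\tau\})}\le CN^C\tau^\alpha.$$
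Since $N=p^2$ and $\tau=2^{-p}$, the theorem follows. □

*Proof of Theorem 5.2.* We emulate the function $v$ just constructed. Put $\eta=2^{-4N^2}$.

On each element, approximate the polynomial $g$ in $W^{1,\infty}$ to accuracy $2^{-Cp}\varepsilon\eta$. Its degree is at most $N$, independently of $\varepsilon$. Lemma 3.2(i) therefore gives, for each phase, a DNN $\widetilde\Theta$ of size $N^C|\log\varepsilon|$ with $\|\widetilde\Theta-\Theta\|_{W^{1,\infty}(e)}\le\eta$.

Lemma 3.2(ii) gives a network $\widetilde{\cos}$ of accuracy $\eta$ on an interval of length $2^{Cp}/\varepsilon$, within the same size bound. By the chain rule,
$$\big\|\widetilde{\cos}(\widetilde\Theta+\gamma_\Theta)-\cos(\Theta+\gamma_\Theta)\big\|_{W^{1,\infty}(e)}\le C\eta\big(1+\|\nabla\Theta\|_{L^\infty(e)}\big).$$
The coefficient bound in (5.5) compensates for the last factor. We obtain DNNs $\widetilde v_e$ with
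$$\|\widetilde v_e-v_e\|_{W^{1,\infty}(e)}\le N^C2^{-N^2},\qquad\|\widetilde v_e\|_{W^{1,\infty}(e)}\le2^{4N^2}.$$

Take the product from Lemma 3.1 with range $2^{4N^2}$ and accuracy $2^{-5N^2}$, and put
$$\widetilde u=\sum_j\widetilde\times(\pi_j,\widetilde v_{e_j}).$$
The $j$th term vanishes wherever $\pi_j$ does. Hence $\widetilde u$ has compact support in $D$, and $\|\widetilde u-v\|_{H^1(D)}$ is negligible. The network consists of $N^C$ subnetworks of size at most $N^C|\log\varepsilon|$. Choosing $p=\lceil C|\log\delta|\rceil$ completes the proof. □

**Remark 5.6.** The order $|\log\varepsilon|$ cannot be improved, by the counting argument of [21]. Let $D$ be a ball, $f=1$ and $F=0$, and take the coefficient $(2+\cos(x_1/\varepsilon))^{-1}$. With $u_0$ the homogenized solution, the classical corrector theorem [3] gives
$$\partial_1u^\varepsilon=\big(1+\tfrac12\cos(x_1/\varepsilon)\big)\partial_1u_0+o(1)\quad\text{in }L^2(D).$$
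A DNN $\widetilde u$ of size $S$ has at most $2^S$ affine pieces on each line. If $2^S\varepsilon\to0$, then $\partial_1\widetilde u$ is constant on all but a vanishing fraction of the periods in the $x_1$-direction. Consequently
$$\liminf_{\varepsilon\to0}\|\partial_1(u^\varepsilon-\widetilde u)\|^2\ge\|\partial_1u_0\|^2/8>0.$$

## 6. Conclusion, Generalization and Further Results

We have shown that, on the curved domains of Proposition 2.3, solutions of analytic multiscale problems admit exponentially convergent explicit approximations. The finest scale enters the DNN size only through the factor $|\log\varepsilon|$, and does not enter the dimension of the approximation spaces at all.

### 6.1. Robust Galerkin Approximation

By Céa's lemma, the Galerkin solution $u_p\in V_p$ of (2.1) satisfies
$$\|u-u_p\|_{H^1(D)}\le C\exp\big(-c(\dim V_p)^{1/\kappa}\big).$$
The construction of $V_p$ requires no cell problem and no half-space problem. For given $D$ and $M$, the same space serves all data which satisfy Assumption 2.1.

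### 6.2. Oscillating Dirichlet Data

**Corollary 6.1.** *Under the hypotheses of Theorem 5.2, let $g$ satisfy the same conditions as $f$. Let $u$ solve the equation in (2.1) with $u=g(x,Mx)$ on $\partial D$. Then a ReLU DNN of size $C|\log(\varepsilon\delta)|^{\kappa'}$ approximates $u$ in $H^1(D)$ with error $\delta$, where $\kappa'=\kappa'(d,m,\beta)$.*

*Proof.* The function $\varepsilon(u-g(x,Mx))\in H_0^1(D)$ solves (2.1) with the data
$$\varepsilon f\qquad\text{and}\qquad\varepsilon F-A\big(\varepsilon\nabla_xg+\varepsilon M^\top\nabla_yg\big),$$
where $y$ denotes the periodic variable. These data satisfy Assumption 2.1 with a constant independent of $M$. Apply Theorem 5.2 with accuracy $\varepsilon\delta/2$.

It remains to approximate $g(x,Mx)$. Use a fixed piecewise affine partition of unity with sufficiently small supports. On each support, truncate the Taylor series in $x$ and the Fourier series in $y$ at order $C|\log(\varepsilon\delta)|$. Lemmas 3.1 and 3.2 then give the required network. □

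### 6.3. Limitations

The exponents produced by the proof are large, and we have not optimized them. The data must be analytic, which is a stronger hypothesis than the Sobolev regularity in [8].

For $d\ge3$ and boundaries whose Gauss curvature vanishes somewhere, Proposition 2.3(c) excludes a null set of orientations, and its constants depend on $M_0$ and $O$. In the excluded cases a frequency can be normal to the boundary along a whole curve, as on a torus whose axis is a lattice direction. Whether the same rates hold there is not decided by our argument.

## References

[1] S. Armstrong, T. Kuusi, J.-C. Mourrat, and C. Prange. Quantitative analysis of boundary layers in periodic homogenization. *Arch. Ration. Mech. Anal.*, 226:695–741, 2017.

[2] I. Babuška and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Model. Simul.*, 9:373–406, 2011.

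[3] A. Bensoussan, J.-L. Lions, and G. Papanicolaou. *Asymptotic analysis for periodic structures*. North-Holland, Amsterdam, 1978.

[4] S. N. Chandler-Wilde, I. G. Graham, S. Langdon, and E. A. Spence. Numerical-asymptotic boundary integral methods in high-frequency acoustic scattering. *Acta Numer.*, 21:89–305, 2012.

[5] Z. Chen, J. Lu, and Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. arXiv:2106.07539, 2021.

[6] D. Gérard-Varet and N. Masmoudi. Homogenization and boundary layers. *Acta Math.*, 209:133–178, 2012.

[7] P. Grohs, D. Perekrestenko, D. Elbrächter, and H. Bölcskei. Deep neural network approximation theory. arXiv:1901.02220, 2019.

[8] V. H. Hoang and Ch. Schwab. Deep ReLU neural network expression for elliptic multiscale problems. Research Report 2020-24, Seminar for Applied Mathematics, ETH Zürich, 2020.

[9] V. Kamotski, K. Matthies, and V. P. Smyshlyaev. Exponential homogenization of linear second order elliptic PDEs with periodic coefficients. *SIAM J. Math. Anal.*, 38:1565–1587, 2007.

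[10] V. Kazeev, I. Oseledets, M. Rakhuba, and Ch. Schwab. Quantized tensor FEM for multiscale problems: diffusion problems in two and three dimensions. arXiv:2006.01455, 2020.

[11] T. Marwah, Z. C. Lipton, and A. Risteski. Parametric complexity bounds for approximating PDEs with neural networks. arXiv:2103.02138, 2021.

[12] A.-M. Matache, I. Babuška, and Ch. Schwab. Generalized p-FEM in homogenization. *Numer. Math.*, 86:319–375, 2000.

[13] A.-M. Matache and Ch. Schwab. Two-scale FEM for homogenization problems. *M2AN Math. Model. Numer. Anal.*, 36:537–572, 2002.

[14] J. M. Melenk and I. Babuška. The partition of unity finite element method: basic theory and applications. *Comput. Methods Appl. Mech. Engrg.*, 139:289–314, 1996.

[15] W. Niu, Y. Wang, Y. Xu, and J. Zhuge. Quantitative estimates in quasiperiodic elliptic homogenization with arbitrary frequencies. arXiv:2611.39294, 2026.

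[16] W. Niu, Y. Xu, and J. Zhuge. Optimal convergence rates in multiscale elliptic homogenization. arXiv:2509.09410, 2025.

[17] J. A. A. Opschoor, P. C. Petersen, and Ch. Schwab. Deep ReLU networks and high-order finite element methods. *Anal. Appl.*, 18:715–770, 2020.

[18] C. Prange. Asymptotic analysis of boundary layer correctors in periodic homogenization. *SIAM J. Math. Anal.*, 45:345–387, 2013.

[19] Ch. Schwab and J. Zech. Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ. *Anal. Appl.*, 17:19–55, 2019.

[20] Z. Shen and J. Zhuge. Boundary layers in periodic homogenization of Neumann problems. *Comm. Pure Appl. Math.*, 71:2163–2219, 2018.

[21] M. Telgarsky. Benefits of depth in neural networks. In *Proc. 29th Conference on Learning Theory*, pages 1517–1539, 2016.

[22] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.*, 94:103–114, 2017.

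[23] H. Zhang, H. Liu, X. Ji, and H. Xie. A tensor neural network method for high-order homogenization of locally periodic elliptic problems. arXiv:2608.29176, 2026.
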